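# When can a supplier hold its chain together? Sharp thresholds for coalitional stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A supplier serving competing manufacturers can integrate with any of them, and the manufacturers can unite against it. Wadhwa and Kavitha leave open which arrangement is stable when the product is not essential. We study this partition-form game for any number of manufacturers, under linear demand, unit-specific wholesale prices and pessimistic blocking.

Let $\sigma$ be the norm of the normalized matrix of customer diversions. When operating costs are zero or satisfy an explicit smallness condition, full integration is stable whenever $\sigma\le 8/17$, and one profit-sharing rule sustains it. The constant is sharp: for every $\sigma\in(8/17,1)$, some chain has no stable arrangement. With symmetric cross-price effects, and market potentials large relative to operating costs, we find all stable payoffs, and the threshold rises to exactly $1/2$.

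For two manufacturers with arbitrary price sensitivities, no operating costs and fallback rate equal to the essentialness $\varepsilon$, a closed-form score decides stability. Such a chain is always stable for $\varepsilon\le1/4$ and never for $\varepsilon>\sqrt{2/3}$. With three manufacturers, stability can fail at arbitrarily small essentialness.

## 1. Introduction

An encroaching supplier runs a production unit of its own while selling raw material to that unit's competitors. Encroachment is one of several ways to organize a supply chain (SC). The supplier could instead integrate with all the manufacturers or with none, and the manufacturers could form alliances. An arrangement lasts only if no group of firms gains by leaving it.

Wadhwa, Walunj and Kavitha [2] modelled this choice as a partition-form game with one supplier and two manufacturers, and analyzed it for essential products. Wadhwa and Kavitha [1] then derived the optimal operation of a supplier–manufacturer coalition at general levels of essentialness. They state that the stability analysis for more general settings, including non-essential products, remains open. We take up that question for any number of manufacturers:

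> *How substitutable can the manufacturers be before no division of profits keeps the chain together?*

The difficulty is that the worth of a coalition is the outcome of a Stackelberg game, which depends on how all the other firms are grouped. Further, unequal price sensitivities make the cross-price effects in [1] asymmetric, and the supplier may then price some units out of the market.

Our contributions are as follows. Section 2 gives the assumptions and explains where our conventions differ from those of [1, 2].

i) **A sharp threshold for all networks.** With zero or sufficiently small operating costs, full integration is stable whenever the diversion norm $\sigma$ is at most $8/17$. It suffices to cover each manufacturer's costs and pay it $17/36$ of its squared sales divided by its price sensitivity. No larger threshold is valid (Theorem 2).

ii) **A complete solution for symmetric cross-price effects.** Under the market-size condition of [1] on operating costs, we find all stable payoffs. A given network is stable for all such markets exactly when $\sigma\le1/2$ (Theorem 1).

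iii) **Two manufacturers at every essentialness.** Without operating costs, and with the fallback rate equal to the essentialness $\varepsilon$, one score decides stability. It is non-negative whenever $\varepsilon\le1/4$ and negative whenever $\varepsilon>\sqrt{2/3}$ (Theorem 4). The first guarantee has no analogue for three manufacturers (Theorem 3).

iv) **The place of encroachment.** Under our assumptions, partial integration is stable only if the out-house units sell nothing (Lemma 2). For two manufacturers without operating costs, we also decide stability when fallback is high enough to make one unit strictly best operated alone (Theorem 5).

### Literature Review

The encroachment literature mostly studies pricing under a given ownership structure. Chiang, Chhajed and Hess [3] showed that a direct channel can discipline a retailer without selling anything. Arya, Mittendorf and Sappington [4] showed that encroachment can benefit both parties.

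The closest work is [2], from which we take the partition-form formulation. For essential products, it finds that the grand coalition is unstable and that the supplier's coalition with the stronger manufacturer can be stable. A coalition in [2] acts as a single pooled unit. Ours keeps its members' units and prices them separately, so the two models are not nested.

Guardiola, Meca and Timmer [5] and Guardiola, Meca and Puerto [6] prove that distribution games with non-competing retailers have non-empty cores. Nagarajan and Sošić [7] study farsighted alliances of competitors within one echelon. We know of no earlier stability threshold covering both echelons and arbitrary substitution networks.

Our treatment of priced-out products is that of Soon, Zhao and Zhang [8]. Federgruen and Hu [9] use it to compute equilibria of multi-echelon price competition for a given ownership structure. Lemma 1 is a computation of that kind, adapted to a selling leader and to operating costs. Lemma 3 was suggested by the dilation principle that shifts are extremal among contractions [10], although our proof is direct.

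## 2. Model Description

The SC consists of a supplier $S$ and manufacturers $N=\{1,\dots,n\}$. A partition $\mathcal P$ of the firms contains one coalition $\mathbb V=\{S\}\cup H$, whose manufacturers $H$ are *in-house*. Its other members are *out-house* coalitions $K\subseteq N\setminus H$.

Coalition $\mathbb V$ moves first. It quotes a wholesale price $q_j$ to each out-house unit. For each in-house unit it chooses a retail price $p_i$ or the action $n_o$ of not operating. The out-house coalitions then simultaneously choose a retail price or $n_o$ for each of their units. Prices are real numbers. The leader maximizes over its own choices and the pure Nash equilibria that follow them.

### 2.1 Market Response

Extending [1], the demand of unit $i$ when all units sell is

$$D_i=\bar d_i-\alpha_ip_i+\sum_{j}\varepsilon_{ij}\alpha_jp_j. \tag{1}$$

Here $\bar d_i$ is the market potential and $\alpha_i>0$ is the price sensitivity. A fraction $\varepsilon_{ij}\ge0$ of the customers lost by $j$ move to $i$, with $\varepsilon_{ii}=0$. The *essentialness* is $\varepsilon:=\max_j\sum_i\varepsilon_{ij}$, and we assume $\varepsilon<1$.

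Let $c_i=C_S+C_i\ge0$ be the unit procurement cost plus the unit production cost. We use the normalized variables

$$u_i=\sqrt{\alpha_i}\,(p_i-c_i),\quad w_i=\sqrt{\alpha_i}\,(q_i-C_S),\quad x_i=\frac{D_i}{\sqrt{\alpha_i}},\quad E_{ij}=\varepsilon_{ij}\sqrt{\frac{\alpha_j}{\alpha_i}}.$$

Then (1) reads $x=d-Bu$, where $B=I-E$ and $d$ is the normalized demand at $p=c$.

The matrix $E$ is similar to $(\varepsilon_{ij})$, so its spectral radius is at most $\varepsilon$. Hence, for each $K\subseteq N$,

$$G_K:=(B_{KK})^{-1}=\sum_{\ell\ge0}(E_{KK})^\ell\ \ge\ I\quad\text{entrywise}. \tag{2}$$

We write $G=G_N$.

The *diversion norm* is the Euclidean operator norm $\sigma:=\|E\|$. By Cauchy–Schwarz,

$$\sigma\le\sqrt{\varepsilon\varepsilon'},\qquad\text{where }\varepsilon':=\max_i\sum_j\varepsilon_{ij}\alpha_j/\alpha_i .$$

A market is *reciprocal* if $\varepsilon_{ij}\alpha_j=\varepsilon_{ji}\alpha_i$ for all $i,j$. In that case $E$ is symmetric and $\sigma\le\varepsilon$.

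A unit that has lost all its customers diverts no more. Following [8], we encode $n_o$ as $u_i=\infty$ and define the *effective margins* $\hat u$ and the sales by

$$\hat u=\min\{u,\ d+E\hat u\},\qquad x=d-B\hat u\ge0. \tag{3}$$

The map in (3) is monotone and is a contraction in the norm $\sum_i\sqrt{\alpha_i}|u_i|$. Thus $\hat u$ is unique, and $\hat u_i=u_i$ whenever $x_i>0$. Iterating the map also shows that

$$a\le u\ \text{ and }\ d-Ba\ge0\quad\Longrightarrow\quad a\le\hat u. \tag{4}$$

This convention differs from [1] in two ways:

- In [1], prices are capped, and an idle unit keeps diverting customers until its price reaches the cap.
- In [1], exit is governed by a separate fallback rate $r$. Rule (3) gives the case $r=\varepsilon$, which is one of the case studies there. Section 5.2 considers larger $r$.

### 2.2 Utilities

Unit $j$ pays $O_j\ge0$ if it operates. The supplier always operates, so its own operating cost is a constant, which we omit. With $\mathcal F$ the set of operating units,

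$$U_K=\sum_{j\in K\cap\mathcal F}\big((u_j-w_j)x_j-O_j\big),\qquad U_{\mathbb V}=\sum_{i\in H\cap\mathcal F}(u_ix_i-O_i)+\sum_{j\notin H}w_jx_j .$$

The *worth* $v_{\mathcal P}(T)$ of $T\in\mathcal P$ is its equilibrium utility. Its *pessimistic worth* is $\underline v(T)=\min_{\mathcal P\ni T}v_{\mathcal P}(T)$. We write $y(T)=\sum_{i\in T}y_i$, and similarly $O(T)$.

A *configuration* is a partition $\mathcal P$ with payoffs $y$ such that $y(T)=v_{\mathcal P}(T)$ for all $T\in\mathcal P$. It is *stable* if $y(T)\ge\underline v(T)$ for every coalition $T$. We call the SC *stable* if it has a stable configuration. Pessimism makes blocking hardest, so our instability results hold under any other expectation about how the remaining firms regroup.

Define

$$\Pi(x)=x^\top G(d-x),\qquad R_K(x)=x_K^\top G_Kx_K,\qquad W_{\mathcal P}=\Pi-\sum_{K\in\mathcal P\setminus\{\mathbb V\}}R_K .$$

By (3), $\Pi(x)$ is the gross profit of the SC at sales $x$. Let $x^*$ and $x^{\mathcal P}$ maximize $\Pi$ and $W_{\mathcal P}$ over $x\ge0$, and put $\Pi^*=\Pi(x^*)$. The maximizers exist by (2). They are unique if $\sigma<1$, by (10) in the Appendix.

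We assume the following.

**A.1** For every $j$, $d_j>0$ and $d_j\ge4\sqrt{O_j}$.

**A.2** At least one of the following holds:

- (a) the market is reciprocal;
- (b) $\sigma<1$, and $2O_j\le(x_j^{\mathcal P})^2$ for all $j$ and $\mathcal P$;
- (c) $n=2$ and $O_1=O_2=0$.

Assumption A.1 holds if each manufacturer meets the market-size condition that [1] places on the out-house unit. Case (b) includes every market with $\sigma<1$ and zero operating costs.

### 2.3 Preliminary analysis and discussions

#### 2.3.1 Worths of the coalitions

The leader can steer sales through its wholesale prices, but it must leave the rent $R_K$ to each out-house coalition.

**Lemma 1.** *Assume A.1–A.2. Every partition has an equilibrium. Its sales $x^{\mathcal P}$ maximize $W_{\mathcal P}$, and*

$$v_{\mathcal P}(\mathbb V)=W_{\mathcal P}(x^{\mathcal P})-O(H),\qquad v_{\mathcal P}(K)=R_K(x^{\mathcal P})-O(K).$$

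*The grand coalition is worth $\Pi^*-O(N)$. The alliance $N$ of all manufacturers is worth $\Pi^*/4-O(N)$.*

**Proof** is in Appendix A. $\square$

In case (c) the maximizer need not be unique. Our results hold for any selection.

#### 2.3.2 Candidates for stability

If only unit $j$ stays outside, the gross profit of $\mathbb V$ falls short of $\Pi^*$ by

$$L_j:=\Pi^*-\max_{x\ge0}\{\Pi(x)-x_j^2\}.$$

**Lemma 2.** *Assume A.1–A.2.*

*(i) In a stable configuration the out-house units sell nothing, and the same payoffs are stable in the grand coalition.*

*(ii) If $\sigma<1$ and the SC is stable, every partition whose out-house units all have $x_j^*=0$ supports a stable configuration.*

*(iii) A stable SC satisfies*

$$\sum_{j\in N}L_j\ \ge\ \Pi^*/4. \tag{5}$$

*For $n=2$, this condition is also sufficient.*

**Proof** is in Appendix A. $\square$

Condition (5) expresses the basic conflict. The other firms would expel manufacturer $j$ before paying it more than $L_j$ in gross terms. Yet the manufacturers together can secure a quarter of $\Pi^*$. Substitutability makes each of them more dispensable without reducing this joint share.

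## 3. Reciprocal markets

For $K\subseteq N$, define $f(K):=d_K^\top G_Kd_K$.

**Theorem 1 [Stability in reciprocal markets].** *Assume A.1 and that the market is reciprocal.*

*(i) Only the grand coalition can be stable. A division $y$ of its worth is stable if and only if*

$$\frac{f(K)}{16}\ \le\ y(K)+O(K)\ \le\ \frac{f(K)}8\qquad\text{for all }K\subseteq N. \tag{6}$$

*(ii) The SC is stable if and only if $f(K)\le2\|d_K\|^2$ for all $K\subseteq N$. In that case the payoffs $y_j=d_j^2/8-O_j$, with the remainder going to $S$, are stable.*

*(iii) For a fixed $E$, the SC is stable for all $(d,O)$ satisfying A.1 if and only if $\sigma\le1/2$.*

**Proof** is in Appendix B. $\square$

**Remarks.**

(a) Consider $n\ge2$ identical manufacturers with $\varepsilon_{ij}=\varepsilon/(n-1)$. Then $\sigma=\varepsilon$ and $f(N)=\|d\|^2/(1-\varepsilon)$. The SC is therefore stable exactly when $\varepsilon\le1/2$, for every $n$.

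(b) For two manufacturers with $\varepsilon_{12}=\varepsilon_{21}=\varepsilon$ and equal sensitivities, the criterion is $(1-2\varepsilon^2)(d_1^2+d_2^2)\ge2\varepsilon d_1d_2$.

(c) By (2), $f(K)$ is a sum of non-negative weights over the walks contained in $K$, so $f$ is supermodular. Part (ii) can thus be checked in polynomial time by submodular minimization [11].

## 4. General markets

Without reciprocity, the formulas behind (6) fail. The integrated chain may leave some units idle, and the idle set can change with the partition. We therefore bound the worths without computing them.

### 4.1 Bounds on the worths

The first bound measures how costly it is to cut some units' sales, even when the other units expand freely. Let $z^+$ denote the positive part of $z$.

**Lemma 3.** *Let $E$ be entrywise non-negative, with $\sigma=\|E\|<1$. For every $z\in\mathbb R^n$,*

$$z^\top(I-E)^{-1}z\ \ge\ \frac{\|z^+\|^2}{2-\sqrt{1-\sigma^2}}.$$

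Together with the leader's optimality conditions, this gives bounds that are additive across manufacturers.

**Lemma 4.** *Let $\sigma<1$.*

*(i) For every partition, with out-house set $J=N\setminus H$,*

$$\Pi^*-W_{\mathcal P}(x^{\mathcal P})\ \ge\ \frac{\|x_J^*\|^2}{3-\sqrt{1-\sigma^2}}.$$

*(ii) If $K$ is the only out-house coalition in $\mathcal P$, then*

$$R_K(x^{\mathcal P})\ \le\ \frac{\|x_K^*\|^2}{4(1-\sigma)}.$$

**Proofs** are in Appendix C. $\square$

### 4.2 The sharp threshold

Part (i) gives an amount that the supplier is willing to pay to retain a group. Part (ii) gives an amount that satisfies the group. The two denominators coincide at $\sigma=8/17$, where both equal $36/17$.

**Theorem 2 [Stability in general markets].**

*(i) Assume A.1–A.2 and $\sigma\le8/17$. Let $D_j^*=\sqrt{\alpha_j}\,x_j^*$ be the sales of unit $j$ under full integration. The grand coalition is stable with the payoffs*

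$$y_j=\frac{17}{36}\,\frac{(D_j^*)^2}{\alpha_j}-O_j\quad(j\in N),\qquad y_S=\Pi^*-\frac{17}{36}\sum_{j\in N}\frac{(D_j^*)^2}{\alpha_j}. \tag{7}$$

*(ii) For every $\sigma\in(8/17,1)$, some SC with diversion norm $\sigma$ satisfies A.1–A.2 and has no stable configuration. It can be chosen with equal potentials, equal sensitivities, zero costs and $\varepsilon=\sigma$.*

**Proof** is in Appendix C. $\square$

**Remarks.**

(a) The examples in (ii) are directed rings, in which each unit loses customers only to the next one. Four manufacturers already give instability for $\sigma>2\sqrt5-4\approx0.4721$, while $8/17\approx0.4706$.

(b) The proof also shows that (7) is stable when a deviating group expects the remaining firms to stay together.

### 4.3 Luxury products with unequal sensitivities

In [1], products with small $\varepsilon$ are called luxury products. One might expect their chains always to be stable. However, a small flow of customers from a large, price-sensitive market can dominate a small market with high margins.

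**Theorem 3.** *For every $\varepsilon_0>0$, there is an SC with three manufacturers, zero costs, $\varepsilon_{ij}=\varepsilon_{ji}$ and $\varepsilon\le\varepsilon_0$ that satisfies A.1–A.2 and has no stable configuration.*

**Proof** is in Appendix C. $\square$

Thus $\sigma$ cannot be replaced by $\varepsilon$ in Theorem 2(i), even with a smaller constant.

## 5. Two manufacturers

We return to the chain of [1], with $\varepsilon_{12}=\varepsilon_{21}=\varepsilon$ and arbitrary sensitivities. Throughout this section, A.1 holds and $O_1=O_2=0$. The norm $\sigma$ may now exceed one, and $\Pi$ need not be concave.

### 5.1 The stability score

Let $b_1=d_1+E_{12}d_2$ and $b_2=d_2+E_{21}d_1$, and label the units so that $b_2\le b_1$. Set

$$t=\frac{b_2}{b_1},\qquad \gamma=\frac{\varepsilon(\alpha_1+\alpha_2)}{2\sqrt{\alpha_1\alpha_2}},\qquad k=2-\varepsilon^2,$$

$$\Psi(k_1,k_2)=\begin{cases}\dfrac{k_2-2\gamma t+k_1t^2}{k_1k_2-\gamma^2}&\text{if }\gamma t<k_2\text{ and }\gamma<k_1t,\\[2mm] \max\{1/k_1,\ t^2/k_2\}&\text{otherwise.}\end{cases}$$

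The *stability score* is

$$\eta:=\tfrac74\Psi(1,1)-\Psi(k,1)-\Psi(1,k). \tag{8}$$

**Theorem 4 [Stability at every essentialness].**

*(i) The SC is stable if and only if $\eta\ge0$.*

*(ii) If $\varepsilon\le1/4$, it is stable for all potentials, unit costs and sensitivities. This fails at $\varepsilon=0.26$.*

*(iii) If $\varepsilon>\sqrt{2/3}$, it is never stable. Stable examples exist for every $\varepsilon\le\sqrt{2/3}$.*

**Proof** is in Appendix D. $\square$

### 5.2 High fallback

Now adopt the exit rule of [1] with a fallback rate $r\in(\varepsilon,1]$, keeping (3) when both units operate. If unit $i$ does not operate, unit $j$ faces the demand $\big(\bar d_j+\varepsilon\bar d_i-\alpha_j(1-r\varepsilon)p_j\big)^+$. Its integrated monopoly profit is then

$$\Pi_j(r)=\frac{\big(\bar d_j+\varepsilon\bar d_i-\alpha_j(1-r\varepsilon)c_j\big)^2}{4\alpha_j(1-r\varepsilon)}.$$

The quantities $\Pi^*$ and $L_j$ keep their earlier definitions.

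**Theorem 5 [Stable partial integration].** *Suppose that, after relabelling if necessary, $\Pi_1(r)>\max\{\Pi^*,\Pi_2(r)\}$. The SC is stable if and only if*

$$\max\{\Pi_2(r),\ \Pi^*-L_1\}\ \le\ \tfrac34\,\Pi_1(r). \tag{9}$$

*In that case the partition $\{\{S,1\},\{2\}\}$, with unit 2 eliminated, supports a stable configuration.*

**Proof** is in Appendix D. $\square$

Thus the supplier's partnership lasts exactly when switching partners would cost at least a quarter of the profit. This parallels the finding of [2] that only the stronger manufacturer can be a stable partner.

## 6. Numerical illustration

Take the symmetric example of [1], with $\bar d_j=100$, $\alpha_j=0.1$, $C_j=4$, $C_S=3$ and $O_j=10$. Theorem 1 gives the following values.

| $\varepsilon$ | Largest total payoff to the manufacturers at which neither is expelled | Worth of their alliance | Stable? |
|---|---|---|---|
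| 0.3 | 24,736 | 17,663 | Yes |
| 0.5 | 24,805 | 24,805 | Yes, with unique payoffs |
| 0.7 | 24,875 | 41,472 | No |

Fallback can reverse the conclusion. Let $\varepsilon=0.9$, $\bar d_1=\bar d_2=1$, $\alpha_1=1$ and $\alpha_2=2$, with zero costs. At $r=\varepsilon$, nothing is stable by Theorem 4. At $r=1$, we have $\Pi_1(r)=9.025$, $\Pi_2(r)=4.5125$ and $\Pi^*=4.75$. Partial integration is then stable by Theorem 5.

## 7. Conclusions

A chain breaks up when its manufacturers are dispensable one at a time but powerful together. Under our assumptions this cannot happen for $\sigma\le8/17$, or for $\sigma\le1/2$ in reciprocal markets. Both constants are sharp and independent of the number of firms. Moreover, an arrangement in which an out-house unit actually sells is always blocked.

We have not treated operating costs outside A.1–A.2, where a unit may have to be held at break-even. Fallback rates $r\ne\varepsilon$ are covered only by Theorem 5. These cases remain open, as does the effect of a cost of integration, which might make co-existence stable.

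## Appendix A. Worths and stable partitions

We first record two sets of facts.

**Bounds when $\sigma<1$.** For all $K$ and $z\in\mathbb R^K$,

$$\frac{\|z\|^2}{1+\sigma}\ \le\ z^\top G_Kz\ \le\ \frac{\|z\|^2}{1-\sigma}. \tag{10}$$

The upper bound follows from (2). For the lower bound, put $a=G_Kz$. Then

$$(1+\sigma)z^\top a-\|z\|^2=\sigma\|a\|^2+(1-\sigma)a^\top E_{KK}a-\|E_{KK}a\|^2\ge0,$$

since $\|E_{KK}\|\le\sigma$. Hence each $R_K$ is convex and $W_{\mathcal P}$ is strictly concave. First-order optimality gives

$$W_{\mathcal P}(x^{\mathcal P})-W_{\mathcal P}(x)\ \ge\ (x^{\mathcal P}-x)^\top G(x^{\mathcal P}-x)\qquad(x\ge0). \tag{11}$$

**Sales in reciprocal markets.** Here $x^*=d/2$. Let $J=N\setminus H$, and let $B_{\mathcal P}$ be block diagonal with the blocks $B_{KK}$ of the out-house coalitions. Define

$$m_J=(B_{JJ}+B_{\mathcal P})^{-1}x_J^*,\qquad m_H=0,\qquad x=x^*-Bm.$$

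The inverted matrix is $2I$ minus a non-negative matrix of norm less than 2, so $m\ge0$. We have $x_K=B_{KK}m_K$ for each out-house $K$, and hence $\nabla W_{\mathcal P}(x)=2m-2m=0$. Further,

$$x_H=x_H^*+E_{HJ}m_J,\qquad 2x_K=x_K^*+E_{K,J\setminus K}\,m_{J\setminus K}.$$

Thus $x>0$, so $x=x^{\mathcal P}$, and

$$x_H^{\mathcal P}\ge d_H/2,\qquad x_K^{\mathcal P}\ge d_K/4,\qquad\text{with }x_K^{\mathcal P}=d_K/4\text{ if }K=J. \tag{12}$$

### Proof of Lemma 1

*Step 1: an upper bound for the leader.* Consider any equilibrium of the followers, with sales $x$ and effective margins $\hat u$. Let $\pi_K$ be the gross profit of an out-house coalition $K$. We show that $\pi_K\ge R_K(x)$.

Let $K^+=\{j\in K:x_j>0,\ u_j\ge w_j\}$, and let $g=G_Kx_K$, extended by zero outside $K$. For $\tau\in[0,1)$, suppose $K$ quotes $u_j+\tau g_j$ on $K^+$. On its other operating units it quotes margins above $(Gd)_j$. These units then sell nothing, because effective margins never exceed $Gd$.

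Put $a=\hat u+\tau g$. The vector $d-Ba$ equals $(1-\tau)x_K$ on $K$ and is at least $x$ outside $K$. It is therefore non-negative, which also gives $a\le Gd$. So $a$ lies below the new quotes.

By (4), the new effective margins are at least $a$, with equality on $K^+$. Each $j\in K^+$ thus sells at least $(1-\tau)x_j$. Operating costs are unchanged and the deviation is not profitable, so

$$\pi_K\ \ge\ (1-\tau)\sum_{j\in K^+}(u_j-w_j+\tau g_j)x_j .$$

At $\tau=0$, this shows that $K^+$ contains every selling unit of $K$. The right side therefore equals $(1-\tau)(\pi_K+\tau R_K(x))$. Hence $\pi_K\ge(1-\tau)R_K(x)$ for $\tau>0$, and we let $\tau\downarrow0$.

Gross profits sum to $\Pi(x)$. Consequently

$$U_{\mathbb V}\ \le\ W_{\mathcal P}(x)-O(\{i\in H:x_i>0\}). \tag{13}$$

*Step 2: implementing $x=x^{\mathcal P}$.* Let all units operate with $u=G(d-x)$, and set $w_K=u_K-G_K^\top x_K$. Sales are then $x$, and $\pi_K=R_K(x)$.

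Suppose $K$ deviates, producing effective margins $u'$ and sales $x'$. Outside $K$ we have $u'\le u$. So $B_{KK}(u'-u)_K\le(x-x')_K$, and by (2),

$$u'_K\le u_K+G_K(x-x')_K .$$

The gross profit of $K$ is now at most

$$x_K'^\top\big(G_K^\top x_K+G_K(x-x')_K\big)=R_K(x)-R_K(x-x').$$

For $x'\ge0$, write $Z=\{j:x_j'=0\}$. Consider the following two conditions:

- (F) $R_K(x-x')\ge O(Z\cap K)$ for every $x'\ge0$ and every out-house $K$.
- (L) $W_{\mathcal P}(x)-W_{\mathcal P}(x')>O(Z\cap H)$ whenever $x'\ge0$ does not maximize $W_{\mathcal P}$.

Under (F), no follower gains by deviating, so the leader attains $W_{\mathcal P}(x)-O(H)$. Under (L), inequality (13) shows that non-maximizing sales give it strictly less. At a maximizer, every unit with $O_j>0$ sells, by A.2 and (12). Thus the leader can do no better, and in any optimal outcome each bound $\pi_K\ge R_K$ is an equality. This gives the stated worths.

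*Step 3: verifying the conditions.* In case (b), (F) and (L) follow from (10) and (11). Indeed, $1+\sigma<2$, and $(x_j-x_j')^2\ge2O_j$ on $Z$.

In case (a), Cauchy–Schwarz gives, for any $K\subseteq N$ and $z\in\mathbb R^K$,

$$\|z^+\|^4\le\big((z^+)^\top B_{KK}z^+\big)\big(z^\top G_Kz\big)\le\|z^+\|^2\,z^\top G_Kz .$$

So $z^\top G_Kz\ge\|z^+\|^2$. By (12), the left side of (F) is at least $\sum_{Z\cap K}d_j^2/16$. By (11) and (12), the left side of (L) is positive and at least $\sum_{Z\cap H}d_j^2/4$. Both conditions now follow from A.1.

In case (c), (L) is immediate, and so is (F) for singletons. Only $\mathcal P=\{\{S\},N\}$ remains. For this partition, in any market, $W_{\mathcal P}(x)=\Pi(2x)/2$, so $x^{\mathcal P}=x^*/2$. In case (c) the supplier implements these sales by quoting $w=Gd/2$. The alliance's gross profit at sales $x'$ is then $\Pi(2x')/4$, so $x^*/2$ is a best response.

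Finally, stationarity of $\tau\mapsto\Pi(\tau x^*)$ at $\tau=1$ gives $\Pi^*=x^{*\top}Gx^*$. Hence $R_N(x^*/2)=\Pi^*/4$. $\square$

### Proof of Lemma 2

(i) The payoffs in $\mathcal P$ sum to $\Pi(x^{\mathcal P})-O(N)$. The grand coalition blocks unless $x^{\mathcal P}$ maximizes $\Pi$. In a stable configuration the payoffs therefore divide the worth of the grand coalition, and they are stable there too.

Both $\Pi(\tau x^{\mathcal P})$ and $W_{\mathcal P}(\tau x^{\mathcal P})$ are then stationary at $\tau=1$. Hence $\sum_KR_K(x^{\mathcal P})=0$, and (2) shows that the out-house sales vanish.

(ii) Let $y$ be stable in the grand coalition. The out-house units have $O_j=0$, by A.2 and (12). Every partition containing $\mathbb V$ has sales $x^*$, so $\underline v(\mathbb V)=\Pi^*-O(N)$. Also $y_j\ge\underline v(\{j\})\ge0$ for all $j$, since a unit can choose $n_o$. Thus the out-house units receive zero, and $y$ is consistent with the partition.

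(iii) The coalition of all firms except $j$ blocks unless $y_j+O_j\le L_j$. The alliance $N$ blocks unless $y(N)+O(N)\ge\Pi^*/4$. Together these give (5).

For $n=2$ we use the three-player balancedness argument [12]. Let $v_0$ be the worth of the grand coalition. Stability requires exactly

$$\underline v(\{j\})\le y_j\le v_0-\underline v(\{S,3-j\})\quad(j=1,2),\qquad \underline v(N)\le y_1+y_2\le v_0-\underline v(\{S\}).$$

The worths in any partition sum to at most $v_0$. So all three intervals are non-empty, and $\underline v(\{1\})+\underline v(\{2\})\le v_0-\underline v(\{S\})$. The system is therefore solvable if and only if

$$\underline v(\{S,1\})+\underline v(\{S,2\})+\underline v(N)\le2v_0. \tag{14}$$

By Lemma 1, this is (5). $\square$

## Appendix B. Reciprocal markets

### Proof of Theorem 1

(i) By (12), every unit sells in every partition. Lemma 2(i) therefore leaves only the grand coalition.

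The function $R_K$ is non-decreasing on the non-negative orthant. Hence (12) gives $\underline v(K)=f(K)/16-O(K)$.

Next let $\mathbb V=\{S\}\cup(N\setminus K)$. By (2), splitting $K$ cannot raise the total rent at any $x\ge0$. The worst partition for $\mathbb V$ thus keeps $K$ together. There $m_K=G_Kd_K/4$, and

$$\Pi^*-W_{\mathcal P}(x^{\mathcal P})=m^\top Bm+R_K(x^{\mathcal P})=f(K)/8 .$$

So $\underline v(\mathbb V)=\Pi^*-f(K)/8-O(N\setminus K)$. The constraints for these two types of coalition are exactly (6).

(ii) The upper bounds for singletons give $y_j+O_j\le d_j^2/8$. With the lower bound for $K$, they imply $f(K)\le2\|d_K\|^2$. Conversely, under this condition the stated payoffs satisfy (6), since $f(K)\ge\|d_K\|^2$ by (2).

(iii) If $\sigma\le1/2$, the condition in (ii) follows from (10). If $\sigma>1/2$, the Perron–Frobenius theorem gives a non-zero $d\ge0$ with $Ed=\sigma d$. Then $f(N)=\|d\|^2/(1-\sigma)>2\|d\|^2$. The strict inequality persists for nearby positive $d$, and we take $O=0$. $\square$

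## Appendix C. General markets

### Proof of Lemma 3

Let $\kappa=\sqrt{1-\sigma^2}$ and $F=E/(1+\kappa)$, so that $\|F\|^2=(1-\kappa)/(1+\kappa)<1$. Put $u=Gz$ and $s=(I-F)u$. Then

$$\|s\|^2\le\frac2{1+\kappa}\big(\|u\|^2-u^\top Eu\big)=\frac2{1+\kappa}\,z^\top Gz. \tag{15}$$

Let $m=z^+$ and $\ell=(I-F^\top)^{-1}m$. Since $F\ge0$ entrywise, $\ell\ge m$, and so $\ell^\top m\ge\|m\|^2$.

We have $z=(1+\kappa)s-\kappa u$ and $m^\top u=\ell^\top s$. Therefore

$$\|m\|^2=m^\top z=a^\top s,\qquad\text{where }a:=(1+\kappa)m-\kappa\ell .$$

From $\ell-m=F^\top\ell$ we get $\|\ell-m\|^2\le\frac{1-\kappa}{1+\kappa}\|\ell\|^2$. This rearranges to

$$\kappa\|\ell\|^2\le(1+\kappa)\big(\ell^\top m-\tfrac12\|m\|^2\big).$$

Hence

$$\begin{aligned}\|a\|^2&=(1+\kappa)^2\|m\|^2-2\kappa(1+\kappa)\ell^\top m+\kappa^2\|\ell\|^2\\ &\le(1+\kappa)\big[(1+\tfrac\kappa2)\|m\|^2-\kappa\,\ell^\top m\big]\\ &\le(1+\kappa)(1-\tfrac\kappa2)\|m\|^2 .\end{aligned}$$

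By Cauchy–Schwarz and (15), $\|m\|^4\le\|a\|^2\|s\|^2\le(2-\kappa)\|m\|^2\,z^\top Gz$. This proves the claim if $m\ne0$. If $m=0$, it follows from (15). $\square$

### Proof of Lemma 4

Write $x=x^{\mathcal P}$, $z=x^*-x$ and $Q=(G+G^\top)/2$.

(i) Let $h=2-\sqrt{1-\sigma^2}$. Inequality (11) for the grand coalition and Lemma 3 give $\Pi^*-\Pi(x)\ge\|z^+\|^2/h$. Also $R_K(x)\ge\|x_K\|^2$ by (2). So, by Cauchy–Schwarz,

$$\Pi^*-W_{\mathcal P}(x)\ \ge\ \sum_{j\in J}\Big(\frac{(z_j^+)^2}h+x_j^2\Big)\ \ge\ \sum_{j\in J}\frac{(z_j^++x_j)^2}{1+h}\ \ge\ \frac{\|x_J^*\|^2}{1+h}.$$

(ii) Let $\nu=-\frac12\nabla\Pi(x^*)$ and $g=Qz$, so that $\nabla\Pi(x)=2(g-\nu)$. Optimality of $x^*$ gives $\nu\ge0$ and $\nu_jx_j^*=0$ for all $j$.

For $j\notin K$, optimality of $x$ gives $g_j\le\nu_j$ and $g_jx_j=\nu_jx_j$. Hence $g_jz_j\le\nu_jx_j^*-\nu_jx_j\le0$. By (10), the eigenvalues of $Q$ lie in $(0,1/(1-\sigma)]$. Therefore

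$$g_K^\top z_K\ \ge\ g^\top z=g^\top Q^{-1}g\ \ge\ (1-\sigma)\|g_K\|^2 .$$

Stationarity of $W_{\mathcal P}$ under scaling of $x_K$ gives $R_K(x)=(g-\nu)_K^\top x_K$. Thus

$$R_K(x)\le g_K^\top x_K^*-g_K^\top z_K\le\|g_K\|\,\|x_K^*\|-(1-\sigma)\|g_K\|^2\le\frac{\|x_K^*\|^2}{4(1-\sigma)}.\qquad\square$$

### Proof of Theorem 2

(i) The payoffs (7) sum to $\Pi^*-O(N)$. For $\sigma\le8/17$,

$$3-\sqrt{1-\sigma^2}\ \le\ \tfrac{36}{17}\ \le\ 4(1-\sigma).$$

By Lemmas 1 and 4(i), every coalition $\mathbb V=\{S\}\cup H$ satisfies

$$\underline v(\mathbb V)\le\Pi^*-\tfrac{17}{36}\|x_{N\setminus H}^*\|^2-O(H)=y(\mathbb V).$$

By Lemmas 1 and 4(ii), every $K\subseteq N$ satisfies $\underline v(K)\le\frac{17}{36}\|x_K^*\|^2-O(K)=y(K)$. So no coalition blocks.

(ii) Take $\alpha_j=1$, zero costs, $d=2\cdot\mathbf 1$ and $E=\sigma T$, where $T$ is the cyclic shift on $n\ge3$ coordinates. Assumptions A.1 and A.2(b) hold. Since $G\mathbf 1=G^\top\mathbf 1=\mathbf 1/(1-\sigma)$, we have $x^*=\mathbf 1$ and $\Pi^*=n/(1-\sigma)$.

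Let $A=I-\sigma(T+T^\top)/2$, so that $Q=GAG^\top$. Circulant matrices commute, and $B^\top B=2A-(1-\sigma^2)I$. Hence

$$Q^{-1}=2I-(1-\sigma^2)A^{-1}.$$

As $A^{-1}\ge0$ entrywise, the off-diagonal entries of $Q^{-1}$ are non-positive. Its diagonal entries all equal

$$h_n=2-\frac{1-\sigma^2}n\sum_{i=0}^{n-1}\frac1{1-\sigma\cos(2\pi i/n)}\ \longrightarrow\ 2-\sqrt{1-\sigma^2}\qquad(n\to\infty).$$

With $\mathbf e_j$ the $j$-th unit vector, the point $x=\mathbf 1-Q^{-1}\mathbf e_j/(1+h_n)$ is non-negative and has $x_j=1/(1+h_n)$. So

$$L_j\ \le\ (\mathbf 1-x)^\top Q(\mathbf 1-x)+x_j^2=\frac1{1+h_n}.$$

Condition (5) therefore fails if $1+h_n>4(1-\sigma)$. The function $3-\sqrt{1-\sigma^2}-4(1-\sigma)$ is increasing and vanishes at $8/17$. Thus, for $\sigma>8/17$, (5) fails for all large $n$.

For $n=4$ we have $h_4=1+\sigma^2/2$, which gives Remark (a). $\square$

### Proof of Theorem 3

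For $\delta\in(0,1/2)$, take the symmetric fractions $\varepsilon_{12}=\varepsilon_{23}=\delta$ and $\varepsilon_{13}=0$. Let $\alpha_j=((1-\delta)/\delta)^{2j}$ and $d=(\delta,\delta,4)$, with zero costs.

Then $\varepsilon=2\delta$. The matrix $E$ has superdiagonal entries $1-\delta$ and subdiagonal entries $\delta^2/(1-\delta)$. So $\sigma\le1-\delta+\delta^2/(1-\delta)<1$, and A.1–A.2 hold.

As $\delta\to0$, $G$ tends to the upper triangular matrix of ones, and $\Pi$ tends to

$$\Pi_0(x)=4\sum_jx_j-\tfrac12\|x\|^2-\tfrac12\Big(\sum_jx_j\Big)^2 .$$

By (2), $\|x^*\|\le\|Gd\|$, which stays bounded. Hence $\Pi^*\to\max\Pi_0=\Pi_0(\mathbf 1)=6$.

At the point with $x_j=2/5$ and the other coordinates $6/5$, we have $\Pi_0(x)-x_j^2=28/5$. Thus $\limsup\sum_jL_j\le6/5<6/4$, and (5) fails for small $\delta$. $\square$

## Appendix D. Two manufacturers

### Proof of Theorem 4

Write $e=E_{12}$ and $e'=E_{21}$, so that $ee'=\varepsilon^2$ and $e+e'=2\gamma$. We have

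$$b_1-eb_2=(1-\varepsilon^2)d_1,\qquad b_2-e'b_1=(1-\varepsilon^2)d_2 .$$

So the ratios $t\le1$ allowed by A.1 are exactly those with $et<1$ and $e'<t$. In particular $(1-et)(1-e't)>0$, that is,

$$2\gamma t<1+\varepsilon^2t^2. \tag{16}$$

(i) We first note that

$$\Psi(k_1,k_2)=\max_{\xi\ge0}\big\{2\xi_1+2t\xi_2-k_1\xi_1^2-k_2\xi_2^2-2\gamma\xi_1\xi_2\big\}. \tag{17}$$

If $\gamma t<k_2$ and $\gamma<k_1t$, the objective is strictly concave and its stationary point is positive. Otherwise it has no isolated interior maximum, so the maximum is attained on an axis. These two cases give the formula for $\Psi$.

Substitute $x=b_1\xi/2$. Up to the common factor $b_1^2/(4(1-\varepsilon^2))$, the values $\Pi^*$, $\Pi^*-L_1$ and $\Pi^*-L_2$ are $\Psi(1,1)$, $\Psi(k,1)$ and $\Psi(1,k)$. Hence (5) is equivalent to $\eta\ge0$, and Lemma 2(iii) applies.

(ii) By (17), $\eta$ is non-decreasing in $k$ for fixed $(\gamma,t)$. By (16), it therefore suffices to prove $\eta\ge0$ when

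$$k=31/16,\qquad 0<t\le1,\qquad 0\le2\gamma t\le1+t^2/16 .$$

**Case 1: $t\le\gamma$.** Here $\Psi(1,1)=\Psi(1,k)=1$ and $t^2\le\gamma t\le17/32$. The value (17) is non-increasing in $\gamma$. Replacing $\gamma$ by $t$ gives

$$\Psi(k,1)\le\frac{16-t^2}{31-16t^2}\le\frac34,$$

since $44t^2\le29$. Hence $\eta\ge0$.

**Case 2: $t>\gamma$.** All three maxima are interior, and

$$\Psi(k,1)=t^2+\frac{(1-\gamma t)^2}{k-\gamma^2},\qquad \Psi(1,k)=1+\frac{(t-\gamma)^2}{k-\gamma^2}.$$

For any $k\ge1$, the score $\eta$ therefore has the sign of

$$\Lambda:=4(k-1)\big[(1-\gamma t)^2+(t-\gamma)^2\big]-(k-\gamma^2)(1-2\gamma t+t^2). \tag{18}$$

At $k=31/16$,

$$16\Lambda=(1+t^2)(29+76\gamma^2)-2\gamma t(89+16\gamma^2).$$

So $\Lambda/(1+t^2)$ is non-increasing in $t\in(0,1]$. We may thus increase $t$ until either $t=1$ or $2\gamma t=1+t^2/16$.

In the first event $\gamma\le17/32$, and

$$16\Lambda=2(1-\gamma)(29-60\gamma+16\gamma^2)>0 .$$

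In the second event, substituting for $\gamma$ gives

$$16\Lambda=\frac{15}{4t^2}\Big[\frac{5t^6}{256}+\Big(\frac{21t^2}8-2\Big)^2\Big]>0 .$$

This proves stability for $\varepsilon\le1/4$.

For $\varepsilon=0.26$, take $\gamma=0.6$ and $t=7/8$, with $e>e'$. Then $e<1.141$ and $e'<0.06$, so these parameters are admissible. The two products in (18) are $1.1235\ldots$ and $1.1252\ldots$, so $\eta<0$.

(iii) Let $\xi$ attain $\Psi(1,1)$. Stationarity under scaling gives

$$\Psi(1,1)=\xi_1^2+\xi_2^2+2\gamma\xi_1\xi_2\ge\|\xi\|^2 .$$

When the coefficient of $\xi_j^2$ rises from $1$ to $k$, replace $\xi_j$ by $\xi_j/k$. By the first-order condition in $\xi_j$, the objective falls by $(1-1/k)\xi_j^2$. Therefore

$$\eta\le\Big(\frac34-\frac1k\Big)\Psi(1,1),$$

which is negative if $\varepsilon^2>2/3$.

For $0<\varepsilon^2\le2/3$, choose the sensitivities so that $e=4$, and take $t\in(\varepsilon^2/4,1/4)$. Then $\gamma\ge2>kt$, so all three maxima lie on an axis. This gives $\eta=3/4-1/k\ge0$. The case $\varepsilon=0$ is covered by (ii). $\square$

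### Proof of Theorem 5

The grand coalition is worth $\Pi_1(r)$, and no outcome yields a larger total. The derivation of (14) therefore applies, and it remains to compute the three worths in it.

The deviation in Step 1 of Lemma 1 closes no unit, so (13) holds whenever both units operate. If only unit $j$ operates and it is out-house, we have the standard bilateral monopoly with linear demand. The leader then earns at most $\Pi_j(r)/2$, and at equality the follower earns $\Pi_j(r)/4$.

*Coalition $\{S,1\}$.* It quotes a prohibitive $q_2$, to which $n_o$ is a best response. Its worth is $\Pi_1(r)$.

*Coalition $\{S,2\}$.* It can eliminate unit 1, keep both units operating as in Step 2 of Lemma 1, or close unit 2. Its worth is

$$\max\{\Pi_2(r),\ \Pi^*-L_1,\ \Pi_1(r)/2\}.$$

*Coalition $N$.* Against this alliance the supplier earns at most $\Pi^*/2$, $\Pi_1(r)/2$ or $\Pi_2(r)/2$, according to which units operate. The second bound is strictly the largest.

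The supplier attains it with the bilateral-monopoly price $q_1$ and a prohibitive $q_2$. Sales of unit 2 are then loss-making. Since $r>\varepsilon$, closing unit 2 also weakly raises the demand of unit 1 at every non-negative price. So operating unit 1 alone is a best response, and the alliance is worth $\Pi_1(r)/4$.

Substituting these worths in (14) gives (9). Any stable payoffs satisfy $y_S+y_1\ge\Pi_1(r)$ and $y_2\ge0$. Hence $y_2=0$, and the payoffs are consistent with $\{\{S,1\},\{2\}\}$. $\square$
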